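\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\begin{center}
{\LARGE\bf Functional Records Without an Order:\\[2mm] An Exact Sparre Andersen Law Based on Depth}\\[5mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The record times of a scalar random walk with continuous symmetric steps have a law that does not depend on the step distribution. Curves have no natural order, and it has been proposed to define their records through a functional depth. We show that the proposed count is not distribution-free, and that a different use of depth restores the scalar law exactly. Two curves are compared within the stretch of the series that they delimit, ties are broken at random, and a stack determines which comparisons are made. The comparisons can be intransitive. Nevertheless, for every translation-invariant depth or score, and every walk with exchangeable sign-invariant steps, the record times follow Sparre Andersen's law at every sample size and in every dimension. For reflection-invariant depths, such as the modified band and extremal depths, exchangeability alone suffices. For i.i.d.\ curves compared by mean pointwise rank, the count is asymptotic to $\log n$ under a tail condition that we verify for a broad class of Gaussian processes. We obtain a rank-based unit root test that is exact for the corresponding random walks with i.i.d.\ steps. For curves on a finite grid, and after thinning the series, the test is also asymptotically exact for $I(1)$ processes having such a walk as a nondegenerate trend at each grid point. It is consistent against stationary alternatives with a mild $\beta$-mixing rate and nonconstant population depth.
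\end{abstract}

\noindent{\bf Some key words:} Distribution-free test; Fluctuation theory; Functional depth; Functional random walk; Intransitive comparisons; Unit root.

\smallskip\noindent{\bf Short title:} Functional Records Without an Order

\section{Introduction}

A functional time series is a sequence of curves, such as daily wind profiles or yearly mortality schedules. An early question about such data is whether they are stationary or contain a trend. For real-valued series, records offer a simple diagnostic. Among $n$ independent observations with a common continuous law there are about $\log n$ upper records (R\'enyi, 1962). A symmetric random walk has of order $\sqrt n$ records, and a walk with positive drift has of order $n$. Moreover, the record times have the same law for all random walks with continuous symmetric steps (Sparre Andersen, 1954; Majumdar and Ziff, 2008). Record counts are unaffected by increasing transformations, and they have been used to test for a unit root (Aparicio et al., 2006).

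Sparre Andersen's law has been extended in several directions. It holds for exchangeable sign-invariant steps; see Berger and B\'ethencourt (2023). In $\mathbb R^d$ there are distribution-free formulas for the convex hull of a symmetric walk (Kabluchko et al., 2016; Kabluchko and Tarasov, 2026). Bolotin and Zaporozhets (2026) remove the symmetry assumption, and their formulas then involve the laws of the partial sums. All of these results rest on linear inequalities between points of the walk. For curves, Dombry et al.\ (2015) study pointwise exceedances in independent samples. The standard tests for stochastic trends in curves (Horv\'ath et al., 2014; Chang et al., 2016; Nielsen et al., 2023) are asymptotic, require moments, and are not invariant under nonlinear transformations.

Mart\'inez-Hern\'andez and Genton (2019) proposed to carry the scalar theory over to curves by means of depth. They call a new curve a record when it is one of the two least deep curves seen so far. Their argument for a random walk applies the scalar fluctuation identity to the depth ordering and arrives at the scalar law for every $n$. However, the depth ordering changes as the sample grows, and Example~\ref{ex:fail} below shows that their count is not distribution-free. One can always reduce each curve to a number by a linear functional, but this abandons depth. The question left open is whether records that really are based on depth can have a universal law.

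We show that they can. The main contributions are the following.
\begin{enumerate}
\item[1)] We construct records from any translation-invariant depth or score. With random tie-breaking, their times have exactly Sparre Andersen's law for all exchangeable sign-invariant steps. If the depth is also reflection invariant, the law holds for \emph{all} exchangeable steps, including skewed steps and steps with drift (Theorem~\ref{th:main}).
\item[2)] For the mean pointwise rank, we recover the other two scalar rates. The count is asymptotic to $\log n$ for i.i.d.\ curves satisfying a tail condition (Theorem~\ref{th:log}). It is linear for walks whose drift is positive everywhere and whose steps can be positive everywhere (Proposition~\ref{pr:drift}).
\item[3)] We prove that a weighted record count separates i.i.d.\ curves from random walks whenever the sample depth converges fast enough to a nonconstant limit (Theorem~\ref{th:gap}). This gives a unit root test that is exact for random walks and, after thinning, consistent under a mixing condition (Corollary~\ref{co:test}).
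\end{enumerate}

The construction has deterministic antecedents. It is a form of the bisections of a free monoid (Sch\"utzenberger, 1965; Lothaire, 1983, Chapter 5), whose connection with the fluctuations of real sums is classical (Foata and Sch\"utzenberger, 1971). For real numbers, the stack is the one used to build Cartesian trees (Gabow et al., 1984). The counting step in the proof of Theorem~\ref{th:main} is the decomposition at the maximum used by Dembo et al.\ (2013), in the exchangeable form of Berger and B\'ethencourt (2023). What is new, to our knowledge, is that an arbitrary depth supplies a substitute for the maximum to which this decomposition applies.

Section~\ref{s:pre} fixes notation, and Section~\ref{s:def} defines the records. Section~\ref{s:prop} gives their law and growth rates. Section~\ref{s:test} treats the unit root test, and Section~\ref{s:dis} discusses limitations. All proofs are collected in the Appendix.

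\section{Preliminaries}\label{s:pre}

\subsection{Functional time series}

Let $K\subset[0,1]$ be compact, and let $\lambda$ be a probability measure with support $K$. Curves are elements of $C(K)$. The two main cases are $[0,1]$ with Lebesgue measure and a finite observation grid. We observe $X_0,\dots,X_n$, and write $X_{i:j}=(X_i,\dots,X_j)$ and $\varepsilon_t=X_t-X_{t-1}$.

The steps $\varepsilon_1,\dots,\varepsilon_n$ are \emph{exchangeable} if their joint law is invariant under permutations. They are \emph{sign-invariant} if it is invariant under changing the signs of any subset of them. A \emph{random walk} has i.i.d.\ steps, which are sign-invariant exactly when $\varepsilon_1$ and $-\varepsilon_1$ have the same law. For a strictly stationary series, $\beta(h)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge h}$ and the product of their laws. Finally,
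\[
u_n=\binom{2n}{n}4^{-n},\qquad \sum_{n\ge0}u_nz^n=(1-z)^{-1/2},\qquad \sum_{k=0}^nu_ku_{n-k}=1 .
\]

\subsection{Depths and scores}

A \emph{score} is a measurable real function $\sigma(x;x_0,\dots,x_k)$, defined for members $x$ of the sample, with two properties. It does not depend on the order of the sample, and it is unchanged when one fixed curve is added to every argument. A score is \emph{even} if it is also unchanged when every argument is multiplied by $-1$. It is \emph{rank-based} if it depends only on the signs of the differences $x_l(s)-x_{l'}(s)$. Large scores indicate extreme curves. We use three rank-based examples.

The \emph{mean rank} is
\[
\sigma(x;x_0,\dots,x_k)=1-\frac1{k+1}\sum_{l=0}^k\ell(x,x_l),\qquad \ell(x,x')=\lambda\{s:x'(s)>x(s)\}.
\]
This is the hypograph part of the modified half-region depth of L\'opez-Pintado and Romo (2011). It is the natural score for upper records.

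The \emph{modified band depth} (MBD) of $x$ is the $\lambda$-measure of the set on which $x$ lies between two sample curves, averaged over all pairs (L\'opez-Pintado and Romo, 2009). We take $\sigma=-\mathrm{MBD}$.

The \emph{extremal depth} (ED) starts from the pointwise depth $1-|\sum_l\operatorname{sign}\{x(s)-x_l(s)\}|/(k+1)$. It compares the $\lambda$-distributions of these depths lexicographically, beginning at the lowest level (Narisetty and Nair, 2016). We take $\sigma=-\mathrm{ED}$. On a finite grid, a sample curve with a strictly smaller minimal pointwise depth has a strictly smaller ED.

The last two scores are even, as is the negative of any depth invariant under translations and under $x\mapsto-x$.

\section{Definition of Stack Records}\label{s:def}

\subsection{Classical records and whole-sample depth}

For distinct real numbers, let $H[i,j]$ be the position of the maximum in the window $[i,j]=\{i,\dots,j\}$. Time $t$ is a record when $H[0,t]=t$. The map $H$ is \emph{hereditary}:
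\begin{equation}\label{her}
H[i,j]\in[i',j']\subset[i,j]\quad\Longrightarrow\quad H[i',j']=H[i,j].
\end{equation}
This is the consistency condition of Chernoff (1954), restricted to windows. The least deep curve of a window need not have this property, because deleting other curves changes the depths. The effect on the record count can be large.

\begin{Example}\label{ex:fail}\rm
Let $K$ consist of $d$ equally weighted points, and let all coordinates of all steps be independent $N(0,1)$ variables. At a fixed grid point, let $r$ be the number of curves in $X_{0:t}$ below $X_i$. By Sparre Andersen's arcsine law, $r$ is the sum of independent discrete arcsine variables on $\{0,\dots,i\}$ and $\{0,\dots,t-i\}$. Thus $\E r=t/2$ and $\operatorname{Var}r=\{i(i+1)+(t-i)(t-i+1)\}/8$.

The number of bands containing $X_i$ at that point is $r(t-r)+t$. Its mean, $t+t^2/4-\operatorname{Var}r$, is smallest exactly at $i=0$ and $i=t$. By the law of large numbers, $X_0$ and $X_t$ have the two smallest MBD values with probability tending to one as $d\to\infty$. Hence, for fixed $n$, all curves are records in the sense of Mart\'inez-Hern\'andez and Genton (2019) with probability tending to one. For $d=1$, already $X_2$ is a record only with probability $3/4$.
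\end{Example}

\subsection{Stack records using depth}

We impose (\ref{her}), and let the depth decide whatever (\ref{her}) leaves open. To break ties, let $(V_t)$ be a scalar random walk with $N(0,1)$ steps, independent of the data.

\begin{defi}\label{d:beat}
For $i<j$, compare $\sigma(X_i;X_{i:j})$ with $\sigma(X_j;X_{i:j})$. The index with the larger score \emph{beats} the other. If the scores are equal, the index with the larger value of $V$ beats the other.
\end{defi}

A \emph{choice of holders} assigns an index $H[i,j]\in[i,j]$ to each window. A window with $i<j$ is \emph{contested} if $H[i,j-1]=i$ and $H[i+1,j]=j$, so that each end is the holder when the other end is removed.

\begin{lemma}\label{le:det}
Assign a winner to every pair of indices in an arbitrary way. There is exactly one hereditary choice of holders that gives each contested window to the winner between its two ends. Every hereditary choice arises in this way. For $i\le k\le j$:
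\begin{enumerate}
\item[(a)] if $H[i,k]=k$, then $H[i,j]=H[k,j]$;
\item[(b)] $H[i,j]=k$ if and only if $H[i,k]=H[k,j]=k$;
\item[(c)] if $k$ beats every other index in $[i,j]$, then $H[i,j]=k$;
\item[(d)] reversing the order of the indices, while keeping the winner of each pair, does not change the holder of any window.
\end{enumerate}
\end{lemma}

\begin{defi}
Let $H$ be obtained from Definition~\ref{d:beat} and Lemma~\ref{le:det}. The curve $X_t$ is a \emph{stack record} if $H[0,t]=t$. Let $R_t$ be the indicator of this event, and let $N_n=\sum_{t=0}^nR_t$. In particular, $R_0=1$.
\end{defi}

The name comes from the following algorithm, which is justified with Lemma~\ref{le:det} in the Appendix. Start with a stack containing $0$. Each new index challenges the top of the stack. If it wins, it removes that index and challenges the next one. When it loses, or when the stack is empty, it is placed on top. It is a record exactly when it has emptied the stack. The whole computation takes at most $2n$ comparisons.

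For constant curves with distinct values, the mean rank gives the classical upper records, by Lemma~\ref{le:det}(c). In general no order underlies the comparisons. On three grid points with weights $0.2,0.4,0.4$, take $X_0=(1,2,3)$, $X_1=(2,3,1)$ and $X_2=(3,1,2)$. Under the mean rank, $1$ beats $0$, $2$ beats $1$, and $0$ beats $2$.

\section{Properties of the Number of Stack Records}\label{s:prop}

\subsection{Functional random walks}

The following is the main result.

\begin{theorem}\label{th:main}
Let $\sigma$ be any score, and let the steps $\varepsilon_1,\dots,\varepsilon_n$ be exchangeable. Suppose that either
\begin{center}
{\rm(A)} the steps are sign-invariant, \qquad or \qquad {\rm(B)} the score is even.
\end{center}
Then, for all $0=t_0<t_1<\dots<t_r\le n$,
\begin{equation}\label{prod}
P(R_{t_1}=\dots=R_{t_r}=1)=\prod_{l=1}^ru_{t_l-t_{l-1}} .
\end{equation}
Hence $(R_0,\dots,R_n)$ has the law of the upper record indicators of a scalar walk with $N(0,1)$ steps. In particular, $P(H[0,n]=k)=u_ku_{n-k}$ for $0\le k\le n$, and
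\begin{equation}\label{law}
P(N_n=k)=\binom{2n-k+1}{n}2^{-2n+k-1},\qquad 1\le k\le n+1 .
\end{equation}
If the hypotheses hold for all $n$, then $N_n/\sqrt n$ converges in distribution to the law with density $\pi^{-1/2}e^{-x^2/4}$, $x\ge0$.
\end{theorem}

Formula (\ref{law}) and its limit are the ones sought by Mart\'inez-Hern\'andez and Genton (2019). No moments, continuity or general position are required. Under (B), which covers MBD and ED, the theorem applies to every random walk.

The proof under (A) uses only the group structure of $C(K)$. It applies equally to products $X_t=X_{t-1}\varepsilon_t$ in a measurable group, with a left-invariant score and with inversion in place of a change of sign. This includes random rotations, for which no invariant total order exists.

For the mean rank, which is not even, a positive drift produces linear growth.

\begin{prop}\label{pr:drift}
Use the mean rank. Let $(X_t)$ be a random walk with $\E\|\varepsilon_1\|_\infty<\infty$, $\min_s\E\varepsilon_1(s)>0$ and $P\{\min_s\varepsilon_1(s)>0\}>0$. Then $N_n/n$ converges almost surely to a positive constant.
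\end{prop}

\subsection{Independent curves}

Now let $X_0,X_1,\dots$ be i.i.d. Exchangeability no longer gives $P(R_t=1)=1/(t+1)$, since an extreme curve can lose a comparison in a short window. For the mean rank, we show that such losses eventually stop affecting the records. Put
\[
e(x)=\E\,\ell(x,X_0)=\int P\{X_0(s)>x(s)\}\,\lambda(ds),\qquad F(y)=P\{e(X_0)\le y\}.
\]
A small value of $e(x)$ means that $x$ is high over most of $K$.

\begin{assumption}\label{as:tail}
The law of each $X_0(s)$ is continuous, and so is $F$. Moreover:
\begin{enumerate}
\item[(i)] for some $1<\kappa\le\kappa'$, we have $y^{\kappa'}\le F(y)\le y^\kappa$ for all small $y>0$;
\item[(ii)] for each $a>0$ there is $a'>0$ such that $F(y+y^{1+a})\le(1+y^{a'})F(y)$ for all small $y>0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:log}
Use the mean rank, and let the curves be i.i.d.\ and satisfy Assumption~\ref{as:tail}. Almost surely, for all large $n$, $H[0,n]$ is the index that minimizes $e(X_t)$ over $0\le t\le n$. Consequently,
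\[
\frac{N_n}{\log n}\to1\quad\text{almost surely},\qquad \frac{N_n-\log n}{\sqrt{\log n}}\overset{d}{\longrightarrow}N(0,1).
\]
\end{theorem}

Thus the stack eventually finds exactly the curves that are records for the unknown population score.

\begin{prop}\label{pr:gauss}
Let $X_0(s)=\varphi_s\{Z(s)\}$, where each $\varphi_s$ is strictly increasing and $Z$ is a centered continuous Gaussian process on $K$ with unit variance. Suppose that not all correlations of $Z$ equal one. Suppose also that some $W$ in the closed linear span of $\{Z(s)\}$ has $\operatorname{Cov}\{Z(s),W\}>0$ for all $s\in K$. Then Assumption~\ref{as:tail} holds.
\end{prop}

Such a $W$ exists if all correlations are nonnegative, by taking $W=\int Z\,d\lambda$. It also exists if $K$ is finite and the correlation matrix is nonsingular. The proposition covers the exponential covariance on $[0,1]$, as well as Brownian motion and the Brownian bridge on compact subsets of $(0,1)$ with at least two points.

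For general depths we prove a weaker separation from random walks, which needs no tail condition. Under Theorem~\ref{th:main}, the weighted count $\sum_{t\ge0}R_t/(t+1)$ has mean $\int_0^1(1-z)^{-1/2}dz=2$.

\begin{assumption}\label{as:depth}
There is a bounded measurable function $D$ such that $D(X_0)$ is not almost surely constant and, for i.i.d.\ curves and every $\delta>0$,
\begin{equation}\label{cons}
P\{n\text{ beats }0,\ D(X_n)<D(X_0)-\delta\}=o(n^{-3/2}).
\end{equation}
\end{assumption}

Condition (\ref{cons}) always holds for the mean rank, with $D=1-e$, and for MBD, with $D$ the negative of the population MBD. It also holds for ED on a finite grid, with $D(x)=\max_s|\E\operatorname{sign}\{x(s)-X_0(s)\}|$. Indeed, given $X_0$ and $X_n$, the sample quantities involved are within $O(1/n)$ of bounded means or U-statistics of $X_1,\dots,X_{n-1}$. The inequalities of Hoeffding (1963) then make the probability in (\ref{cons}) exponentially small. In these three cases the only restriction is that $D(X_0)$ be nonconstant.

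\begin{theorem}\label{th:gap}
For i.i.d.\ curves and any score,
\[
\theta:=\sum_{t\ge0}\frac{P(R_t=1)}{t+1}\le2 .
\]
Under Assumption~\ref{as:depth}, the inequality is strict.
\end{theorem}

\section{Application to Testing for a Functional Unit Root}\label{s:test}

\subsection{$I(1)$ functional processes}

An $I(1)$ linear process decomposes as
\begin{equation}\label{I1}
X_t=Z_0+S_t+\nu_t,
\end{equation}
where $Z_0$ is an initial curve, $(S_t)$ is a random walk from zero, and $(\nu_t)$ is stationary (Beare et al., 2017). The steps of $X$ need not be exchangeable. We therefore thin the series, keeping the $M$ curves $Y_i=X_{ih}$, $0\le i<M$. Thinning a random walk gives another random walk and preserves symmetry, so it does not affect exactness.

\begin{prop}\label{pr:I1}
Let $K$ be finite and the score rank-based. In (\ref{I1}), suppose that $S_1(s)$ is nondegenerate and $\sup_t\E\nu_t(s)^2<\infty$ for every $s\in K$. The dependence between $S$ and $\nu$ may be arbitrary. With probability at least $1-CM^{5/3}h^{-1/3}$, the sequences $(Y_i)_{i<M}$ and $(S_{ih})_{i<M}$ have the same holders in all windows, when the same tie-breaking walk is used. The constant $C$ does not depend on $M$ or $h$.
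\end{prop}

\subsection{Level and consistency of the test}

Take $M=m^2$, and split $Y_0,\dots,Y_{M-1}$ into $m$ consecutive blocks of $m$ curves. Let $R^{(b)}_0,\dots,R^{(b)}_{m-1}$ be the record indicators computed within block $b$. We consider two statistics:
\[
T=\frac1m\sum_{b=1}^m\sum_{t=0}^{m-1}\frac{R^{(b)}_t}{t+1},\qquad N=\text{the number of stack records of }Y_0,\dots,Y_{M-1}.
\]
Each test rejects the unit root for small values. The critical value is the $\alpha$-quantile for a scalar walk with $N(0,1)$ steps, where $0<\alpha<1$, with randomization at the boundary. For $N$ it is given by (\ref{law}), and for $T$ it depends only on $m$ and $\alpha$.

\begin{corollary}\label{co:test}
\begin{enumerate}
\item If $(X_t)$ is a random walk and (A) or (B) holds, then both tests have size exactly $\alpha$ for every $m$ and $h$.
\item Under the hypotheses of Proposition~\ref{pr:I1}, with (A) for the steps of $S$ or with (B), both rejection probabilities tend to $\alpha$ if $M^5/h\to0$.
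\item Let $(X_t)$ be strictly stationary, and let $M\to\infty$ with $M\beta(h)\to0$. If the law of $X_0$ satisfies Assumption~\ref{as:depth}, the power of the test based on $T$ tends to one. If the score is the mean rank and Assumption~\ref{as:tail} holds, the power of the test based on $N$ tends to one.
\end{enumerate}
\end{corollary}

For example, let $M\to\infty$ with $M=o(n^{1/6})$, and let $h=\lfloor n/M\rfloor$. This satisfies the rate condition in part 2, and that in part 3 whenever $\beta(h)=O(h^{-1/5})$. With a rank-based score, nothing changes if we observe $\varphi_s\{X_t(s)\}$ for unknown strictly increasing functions $\varphi_s$. In particular, the MBD test based on $T$ is exact for every such transformation of every functional random walk.

\section{Discussion}\label{s:dis}

Sparre Andersen's law is usually derived from the order of the real line. Theorem~\ref{th:main} shows that a hereditary choice of holders is enough, provided it respects translations and time reversal. Lemma~\ref{le:det} describes all hereditary choices and produces a suitable one from any score.

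Exactness has a cost. The holder of a window need not have the largest score in that window. For an even score, two consecutive curves always tie, so the auxiliary randomization has a real effect on the records. We do not claim logarithmic growth for MBD or ED, and the mean rank is therefore the score we would use to display record curves.

Our results for serially dependent alternatives and for general $I(1)$ processes rely on thinning. Proposition~\ref{pr:I1} also requires a finite grid and a stochastic trend at every grid point. We have not studied finite-sample power or the best choice of $m$ and $h$.

\section*{Appendix: Proofs}

\pf{Lemma~\ref{le:det}}
We use induction on the length of the window, starting from $H[i,i]=i$. Suppose $H$ is defined and hereditary on the proper subwindows of $[i,j]$. Put $a=H[i,j-1]$ and $b=H[i+1,j]$. Every proper subwindow lies in one of these two windows. So a value $k=H[i,j]$ preserves heredity exactly when
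\[
k<j\ \Rightarrow\ k=a,\qquad\text{and}\qquad k>i\ \Rightarrow\ k=b .
\]
There are four cases.
\begin{itemize}
\item If $a=i$ and $b\ne j$, the only solution is $k=i$.
\item If $a\ne i$ and $b=j$, the only solution is $k=j$.
\item If $a\ne i$ and $b\ne j$, heredity gives $a=H[i+1,j-1]=b$, and this is the only solution.
\item If $a=i$ and $b=j$, the window is contested, and the solutions are $i$ and $j$.
\end{itemize}
This proves existence, uniqueness, and the description of all hereditary choices.

For (a), let $l=H[i,j]$. If $l<k$, heredity gives $H[i,k]=l\ne k$. Hence $l\ge k$, and $H[k,j]=l$. Part (b) follows from (a) and heredity. For (c), the first and last cases above give $H[k,l]=k$ by induction on $l\ge k$. Likewise $H[l,k]=k$ for $l\le k$, and (b) applies. Part (d) follows from uniqueness, since heredity and the notion of a contested window are symmetric under reversal.

It remains to justify the algorithm. Let $\mathcal S_t=\{i\le t:H[i,t]=i\}$. By heredity, $H[p,t]$ is the smallest element of $\mathcal S_t$ that is at least $p$, and $\mathcal S_{t+1}\subset\mathcal S_t\cup\{t+1\}$. An index $i\in\mathcal S_t$ drops out exactly when $[i,t+1]$ is contested and $t+1$ beats $i$. That window is contested exactly when $H[i+1,t+1]=t+1$, which means that all larger elements of $\mathcal S_t$ drop out. Thus $\mathcal S_t$ is the stack, and $t+1$ is a record exactly when all of $\mathcal S_t$ drops out. Each comparison either removes an index or ends a step, so there are at most $2n$ comparisons. \qed

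\pf{Theorem~\ref{th:main}}
\emph{Step 1: reversal.} Put $\xi_t=(\varepsilon_t,\gamma_t)$, where $\gamma_t=V_t-V_{t-1}$. Define an involution by $\iota(\varepsilon,\gamma)=(-\varepsilon,-\gamma)$ under (A), and by $\iota(\varepsilon,\gamma)=(\varepsilon,-\gamma)$ under (B). In either case, the law of $(\xi_1,\dots,\xi_n)$ is invariant under permutations and under applying $\iota$ to any subset of the entries.

By translation invariance, all comparisons inside $[i,j]$ are determined by the word $(\xi_{i+1},\dots,\xi_j)$. Hence
\[
H[i,j]=i+\chi(\xi_{i+1},\dots,\xi_j)
\]
for a measurable function $\chi$ on words that does not depend on $i$. The empty word has $\chi=0$.

Let $w=(w_1,\dots,w_k)$ be a word with partial sums $(x_l,v_l)$, $0\le l\le k$, where the $v_l$ are distinct. Put $w^*=(\iota w_k,\dots,\iota w_1)$. Its partial sums are
\[
\bigl(\pm(x_{k-l}-x_k),\ v_{k-l}-v_k\bigr),\qquad 0\le l\le k,
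\]
with the plus sign under (A) and the minus sign under (B). The score ignores the order of the sample and translations, and under (B) it also ignores reflection. Therefore $l$ beats $l'$ for $w^*$ exactly when $k-l$ beats $k-l'$ for $w$. By Lemma~\ref{le:det}(d),
\begin{equation}\label{rev}
\chi(w^*)=k-\chi(w).
\end{equation}

\emph{Step 2: the probability that an end is the holder.} By the invariance of the law of $\xi$, it suffices to treat the following situation. We fix $n$ labelled letters, arrange them in uniformly random order, and apply $\iota$ to each independently with probability $1/2$. We may assume that no nonempty signed sum of their $\gamma$-components vanishes, since this holds almost surely. Then (\ref{rev}) holds for all words that occur.

For a set $I$ of labels, let $w_I$ be such a random arrangement of the letters in $I$. The words $w_I$ and $w_I^*$ have the same law, so
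\[
p(I):=P\{\chi(w_I)=0\}=P\{\chi(w_I)=|I|\},\qquad p(\varnothing)=1 .
\]
Given the set $J$ of labels in the first $k$ places of $w_I$, the two parts of the word are independent copies of $w_J$ and $w_{I\setminus J}$. By Lemma~\ref{le:det}(b),
\[
P\{\chi(w_I)=k\}=\binom{|I|}{k}^{-1}\sum_{J\subset I,\ |J|=k}p(J)\,p(I\setminus J).
\]
We claim that $p(I)=u_{|I|}$. Let $|I|=d\ge1$, and suppose the claim holds for smaller sets. Summing the last display over $k$ gives
\[
1=2p(I)+\sum_{k=1}^{d-1}u_ku_{d-k}=2p(I)+1-2u_d ,
\]
which proves the claim.

\emph{Step 3: the joint law.} By Lemma~\ref{le:det}(a),
\[
\{R_{t_1}=\dots=R_{t_r}=1\}=\bigcap_{l=1}^r\{H[t_{l-1},t_l]=t_l\}.
\]
Given the set of labels in each segment, the events on the right are independent. By Step 2, their probabilities are $u_{t_l-t_{l-1}}$. This proves (\ref{prod}), which determines the law of $(R_0,\dots,R_n)$ by inclusion--exclusion.

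The scalar Gaussian walk with the mean rank is a special case, so its record indicators have the same law. Formula (\ref{law}) and its limit are the known results for that walk (Majumdar and Ziff, 2008). The law of $H[0,n]$ was found in Step 2. \qed

\pf{Proposition~\ref{pr:drift}}
Let $S_k=\varepsilon_1+\dots+\varepsilon_k$. By the strong law in $C(K)$, there is $L$ with $P\{\inf_{k,s}S_k(s)>-L\}>0$. Choose $\delta>0$ with $P(\min_s\varepsilon_1(s)>\delta)>0$. By requiring the first $\lceil L/\delta\rceil$ steps to exceed $\delta$ everywhere, we see that
\[
p:=P\{S_k(s)>0\text{ for all }k\ge1,\ s\in K\}>0 .
\]
A curve lying strictly above all its predecessors beats each of them, so it is a record by Lemma~\ref{le:det}(c). Reversing the order of the steps gives $P(R_n=1)\ge p$.

Record times are stopping times for $(\xi_t)$, and by Lemma~\ref{le:det}(a) they form a renewal process. By the strong law for renewals and the elementary renewal theorem, $N_n/n$ converges almost surely to $\lim\E N_n/n\ge p$. \qed

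\pf{Theorem~\ref{th:log}}
Write $e_t=e(X_t)$ and $\tau=\min\{k\ge1:e_k<e_0\}$. Let $U$ be the event that $0$ is beaten by some $k$ with $1\le k<\tau$. The main estimate is
\begin{equation}\label{upset}
P(U\mid X_0)\le C\,F(e_0)^c
\end{equation}
for some constants $C,c>0$.

\emph{Step 1: proof of (\ref{upset}).} Choose $a\in(0,1/4)$ with $\kappa(1-4a)>1+2a$. Condition on $X_0$, and put $y=e_0$ and $\eta=y^a$. Suppose first that $y$ is small.

The probability that some $k$ with $1\le k<\tau$ has $e_k<(1+\eta)y$ is
\[
1-F(y)/F\{(1+\eta)y\}\le y^{a'},
\]
by Assumption~\ref{as:tail}(ii). It remains to bound the probability that $0$ is beaten by some $k$ with $e_k\ge(1+\eta)y$. If $k$ beats $0$, then
\begin{equation}\label{AB}
\sum_{l=0}^{k-1}\ell(X_k,X_l)\le\sum_{l=1}^k\ell(X_0,X_l).
\end{equation}

Consider first $k\le k_0:=\eta/y$. The marginal laws are continuous, so $\ell(X_0,X_k)+\ell(X_k,X_0)=1$ almost surely. Hence (\ref{AB}) forces its right side to be at least $1/2$. That side is nondecreasing in $k$ and has mean $ky$. By Markov's inequality, some $k\le k_0$ beats $0$ with probability at most $2\eta$.

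For $k>k_0$, condition also on $X_k$, and suppose $y':=e_k\ge(1+\eta)y$. The variables $\zeta_l=\ell(X_k,X_l)-\ell(X_0,X_l)$, $0<l<k$, are i.i.d.\ in $[-1,1]$, with
\[
\E\zeta_l=y'-y\ge\eta y'/2,\qquad \E\zeta_l^2\le y'+y\le2y'.
\]
Since $\exp(-x)\le1-x+x^2$ for $|x|\le1$, we obtain $\E\exp(-\eta\zeta_l/8)\le\exp(-\eta^2y'/32)$. Inequality (\ref{AB}) implies $\sum_l\zeta_l\le1$, so its probability is at most
\[
\exp\{\eta/8-(k-1)\eta^2y'/32\}\le2\exp(-k\eta^2y'/32).
\]
The sum of this bound over $k>k_0$ is at most $128(\eta^2y)^{-1}\exp\{-\eta^3y'/(32y)\}$. Integrate it with respect to $F(dy')$, splitting at $y'=y^{1-4a}$. Collecting the bounds gives
\[
P(U\mid X_0)\le y^{a'}+2y^a+128\,y^{-1-2a}\bigl\{y^{\kappa(1-4a)}+\exp(-y^{-a}/32)\bigr\}.
\]
By the choice of $a$, this is at most a constant times a positive power of $y$. Since $y\le F(y)^{1/\kappa'}$, (\ref{upset}) follows for small $y$. For the remaining $y$, $F(y)$ is bounded away from zero, and it suffices to enlarge $C$.

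\emph{Step 2: only finitely many exceptions.} Call $i$ a \emph{population record} if $e_i<e_j$ for all $j<i$. Call it \emph{exceptional} if it is also beaten by an earlier index, or by a later index preceding the next population record. Let $v=F(e_0)$, which is uniform on $(0,1)$.

The past and future of $i$ are independent given $X_i$. So the expected number of population records beaten by a later index in this way is
\[
\sum_{i\ge0}\E\{(1-v)^iP(U\mid X_0)\}\le C\,\E v^{c-1}<\infty .
\]
Reversing time on $[0,i]$ preserves the joint law of the curves and the increments of $V$. Hence the probability that $i$ is a population record beaten by an earlier index is at most $P(\tau>i,\ U)$. Given $X_0$, the variable $\tau$ is geometric with $\E(\tau^2\mid X_0)\le2/v^2$. By the conditional Cauchy--Schwarz inequality,
\[
\sum_{i\ge0}P(\tau>i,\ U)=\E(\tau1_U)\le\sqrt{2C}\;\E v^{c/2-1}<\infty .
\]
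Thus there are almost surely finitely many exceptional indices.

\emph{Step 3: conclusion.} The minimizer $J_n$ of $e_0,\dots,e_n$ tends to infinity almost surely. For large $n$ it is not exceptional, so it beats every other index in $[0,n]$. Lemma~\ref{le:det}(c) gives $H[0,n]=J_n$. Hence $N_n$ differs from the number of population records by an almost surely bounded amount. The latter is the record count of an i.i.d.\ continuous sequence, which satisfies both stated limit theorems (R\'enyi, 1962). \qed

\pf{Proposition~\ref{pr:gauss}}
We may take $X_0=Z$. Then $e(Z)=\int\bar\Phi\{Z(s)\}\lambda(ds)$, where $\bar\Phi$ is the standard normal tail. Scale $W$ so that $g(s):=\operatorname{Cov}\{Z(s),W\}\ge1$ on $K$, and let $b^2=\operatorname{Var}W$. The process $Z-gW/b^2$ is independent of $W$. Given this process, $e(Z)$ is strictly decreasing in $W$. Hence $F$ is continuous.

Let $B\subset C(K)$ be a Borel set with $P(Z\in B)=p>0$, and let $\delta>0$. The Cameron--Martin formula (Bogachev, 1998, Section 2.4) gives
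\[
P(Z\in B+\delta g)=\E\{1_B(Z)\exp(-\delta W-\delta^2b^2/2)\}.
\]
Jensen's inequality gives $\exp\{x\E(W\mid Z\in B)\}\le\exp(x^2b^2/2)/p$ for all $x>0$, so $\E(W\mid Z\in B)\le b\sqrt{2\log(1/p)}$. A second application of Jensen's inequality yields
\begin{equation}\label{shift}
P(Z\in B+\delta g)\ge p\exp\bigl\{-\delta b\sqrt{2\log(1/p)}-\delta^2b^2/2\bigr\}.
\end{equation}
Below, $y$ is small and $L=\sqrt{2\log(1/y)}$, so that $\bar\Phi(L)\le y$.

\emph{Lower bound in (i).} Choose $L_0\ge0$ with $P(\min Z\ge-L_0)\ge1/2$. Apply (\ref{shift}) to this event with $\delta=L_0+L$. The shifted event lies in $\{e\le y\}$. Hence $F(y)\ge y^{\kappa'}$ for any fixed $\kappa'>b^2$.

\emph{Upper bound in (i).} There are nonempty relatively open sets $O_1,O_2\subset K$ and $r\in[0,1)$ such that the correlation is at most $r$ on $O_1\times O_2$. Let $p_0=\min_i\lambda(O_i)>0$, and define $x$ by $\bar\Phi(x)=2y/p_0$. If $e(Z)\le y$, then $Z\ge x$ on at least half of each $O_i$, by Markov's inequality. So $Z(s)+Z(s')\ge2x$ on at least a quarter of $O_1\times O_2$. Fubini's theorem and Markov's inequality give
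\[
F(y)\le4\exp\{-x^2/(1+r)\}.
\]
Since $x^2\sim2\log(1/y)$, any $\kappa\in(1,2/(1+r))$ will do.

\emph{Condition (ii).} Let $\omega=\sup_{|s-s'|\le\rho}\{Z(s)-Z(s')\}$, and let $v_\rho$ be the largest variance of these increments. Then $v_\rho\to0$ as $\rho\to0$. The Borell--TIS inequality states that $\E\omega<\infty$ and $P(\omega>\E\omega+x)\le\exp\{-x^2/(2v_\rho)\}$ (Adler and Taylor, 2007, Theorem 2.1.1). So we can fix $\rho>0$ such that, for small $y$,
\[
P(\omega\ge L/2)\le y^{\kappa'+1}\le yF(y).
\]
By compactness, the balls of radius $\rho$ centered in $K$ have $\lambda$-measure bounded below. If $e(Z)\le2y$, each such ball therefore contains a point where $Z\ge L/2$. It follows that $P\{e(Z)\le2y,\ \min Z<0\}\le yF(y)$.

Put $\eta=y^a$ and $B=\{x:e(x)\le(1+\eta)y,\ \min x\ge0\}$. Then
\[
P(Z\in B)\ge F\{(1+\eta)y\}-yF(y)\ge y^{\kappa'}/2 .
\]
The normal hazard rate exceeds $1/2$ on $[0,\infty)$, so $B+2\eta g\subset\{e\le y\}$. By (\ref{shift}), $F(y)\ge P(Z\in B)\exp(-C\eta L)$. Hence
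\[
F\{(1+\eta)y\}\le\{\exp(C\eta L)+y\}F(y),
\]
and (ii) holds for any $0<a'<\min(a,1)$. \qed

\pf{Theorem~\ref{th:gap}}
Let $q_n(x)=P(H[0,n]=0\mid X_0=x)$. By time reversal and Lemma~\ref{le:det}(d), also $q_n(x)=P(R_n=1\mid X_n=x)$. Given $X_k$, the comparisons within $[0,k]$ and those within $[k,n]$ are independent. Lemma~\ref{le:det}(b) therefore gives
\[
\sum_{k=0}^n\E\{q_k(X_0)q_{n-k}(X_0)\}=\sum_{k=0}^nP(H[0,n]=k)=1 .
\]
So $Q_z=\sum_nz^nq_n(X_0)$ satisfies $\E Q_z^2=(1-z)^{-1}$ for $0<z<1$. By the Cauchy--Schwarz inequality,
\[
\theta=\int_0^1\E Q_z\,dz\le\int_0^1(1-z)^{-1/2}dz=2 .
\]

Now suppose that Assumption~\ref{as:depth} holds and that $\theta=2$. Then $Q_z=(1-z)^{-1/2}$ almost surely for almost every $z$. Hence $q_n(X_0)=u_n$ almost surely for every $n$.

Let $A_{i,j}$ be the event that $[i,j]$ is contested and $j$ beats $i$. By the proof of Lemma~\ref{le:det}, it equals $\{H[i,j-1]=i\}\setminus\{H[i,j]=i\}$. Thus
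\[
P(A_{0,n}\mid X_0)=f_n:=u_{n-1}-u_n\sim n^{-3/2}/(2\sqrt\pi).
\]
Decomposing by the preceding record, $\{R_n=1\}$ is the disjoint union of the events $\{R_k=1\}\cap A_{k,n}$ for $k<n$. Since $q_k$ is constant,
\[
u_n=P(R_n=1\mid X_n)=\sum_{k=0}^{n-1}u_k\,P(A_{k,n}\mid X_n).
\]
By induction on $n$, $P(A_{0,n}\mid X_n)$ is also constant. So, given $A_{0,n}$, each of $X_0$ and $X_n$ keeps its unconditional law.

Put $\Delta_{i,j}=D(X_j)-D(X_i)$. We have just shown that $\E(\Delta_{0,n};A_{0,n})=0$. By (\ref{cons}) and the boundedness of $D$, the negative part of $\Delta_{0,n}$ contributes $o(f_n)$ to this expectation. The positive part must do the same, so
\begin{equation}\label{small}
\E(|\Delta_{0,n}|;A_{0,n})=o(f_n).
\end{equation}
Time reversal gives the same bound on the event that $[0,n]$ is contested and $0$ wins. Therefore
\begin{equation}\label{small2}
\E(|\Delta_{0,n}|;\ [0,n]\text{ is contested})=o(f_n).
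\end{equation}

For $n\ge2$, let $G_n=\{0\text{ beats }1\}\cap A_{1,n}$. On $G_n$ we have $H[1,n]=n$ and $H[1,n-1]=1$. By heredity, $H[0,n-1]$ is $0$ or $1$, and it cannot be $1$ because $H[0,1]=0$. So $[0,n]$ is contested on $G_n$. Since $|\Delta_{0,1}|\le|\Delta_{0,n}|+|\Delta_{1,n}|$, equations (\ref{small}) and (\ref{small2}) give $\E(|\Delta_{0,1}|;G_n)=o(f_n)$.

On the other hand, $A_{1,n}$ has probability $f_{n-1}$ given $(X_0,X_1,V_1-V_0)$. Hence
\[
\E(|\Delta_{0,1}|;G_n)=f_{n-1}\E(|\Delta_{0,1}|;\ 0\text{ beats }1)=\tfrac12f_{n-1}\E|\Delta_{0,1}| .
\]
Thus $D(X_0)=D(X_1)$ almost surely. By independence, $D(X_0)$ is constant, which contradicts Assumption~\ref{as:depth}. \qed

\pf{Proposition~\ref{pr:I1}}
Fix $s\in K$ and $i<j<M$, and put $k=(j-i)h$. The differences $Y_j(s)-Y_i(s)$ and $S_{jh}(s)-S_{ih}(s)$ have the same sign unless
\[
|S_{jh}(s)-S_{ih}(s)|\le k^{1/6}\qquad\text{or}\qquad|\nu_{jh}(s)-\nu_{ih}(s)|>k^{1/6}.
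\]
By the Kolmogorov--Rogozin inequality, a sum of $k$ i.i.d.\ nondegenerate variables falls in an interval of length $L$ with probability at most $C(L+1)/\sqrt k$ (Petrov, 1995, Chapter 2). So the first event has probability $O(k^{-1/3})$. So does the second, by Chebyshev's inequality.

Summing over $s$, $i$ and $j$ gives $O(M^{5/3}h^{-1/3})$. Outside these events all pointwise orderings agree, and hence so do all comparisons and all holders. \qed

\pf{Corollary~\ref{co:test}}
For part 1, apply Theorem~\ref{th:main} to the thinned walk and to each block. Different blocks use disjoint sets of steps, so their record indicators are independent. Thus $N$ and $T$ have the same laws as for the scalar Gaussian walk. Part 2 follows from part 1 and Proposition~\ref{pr:I1}.

For part 3, apply the definition of $\beta(h)$ successively $M-1$ times. The law of $(Y_0,\dots,Y_{M-1})$ is then within $M\beta(h)$, in total variation, of the product of its marginals. We may therefore assume that the $Y_i$ are i.i.d.

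Both for i.i.d.\ curves and for the reference walk, $T$ is an average of $m$ independent variables bounded by $1+\log m$. Its variance therefore tends to zero. Its mean tends to $2$ for the reference walk, so the critical value tends to $2$. For i.i.d.\ curves its mean tends to $\theta<2$, by Theorem~\ref{th:gap}. Hence the power tends to one.

Finally, the critical value of $N$ is asymptotic to a positive multiple of $\sqrt M$, by Theorem~\ref{th:main}. Under Assumption~\ref{as:tail}, Theorem~\ref{th:log} gives $N/\log M\to1$ in probability, so this test is consistent as well. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adler, R. J. and Taylor, J. E. (2007). \emph{Random Fields and Geometry}. Springer.

Aparicio, F., Escribano, A. and Sipols, A. E. (2006). Range unit-root (RUR) tests: robust against nonlinearities, error distributions, structural breaks and outliers. \emph{J. Time Ser. Anal.} 27, 545--576.

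Beare, B. K., Seo, J. and Seo, W.-K. (2017). Cointegrated linear processes in Hilbert space. \emph{J. Time Ser. Anal.} 38, 1010--1027.

Berger, Q. and B\'ethencourt, L. (2023). An application of Sparre Andersen's fluctuation theorem for exchangeable and sign-invariant random variables. arXiv:2304.09031.

Bogachev, V. I. (1998). \emph{Gaussian Measures}. American Mathematical Society.

Bolotin, A. and Zaporozhets, D. (2026). Absorption probabilities of random walks without symmetry or general position. arXiv:2610.33216.

Chang, Y., Kim, C. S. and Park, J. Y. (2016). Nonstationarity in time series of state densities. \emph{J. Econometrics} 192, 152--167.

Chernoff, H. (1954). Rational selection of decision functions. \emph{Econometrica} 22, 422--443.

Dembo, A., Ding, J. and Gao, F. (2013). Persistence of iterated partial sums. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 873--884.

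Dombry, C., Falk, M. and Zott, M. (2015). On functional records and champions. arXiv:1510.04529.

Foata, D. and Sch\"utzenberger, M.-P. (1971). On the principle of equivalence of Sparre Andersen. \emph{Math. Scand.} 28, 308--316.

Gabow, H. N., Bentley, J. L. and Tarjan, R. E. (1984). Scaling and related techniques for geometry problems. \emph{Proc. 16th ACM Symposium on Theory of Computing}, 135--143.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

Horv\'ath, L., Kokoszka, P. and Rice, G. (2014). Testing stationarity of functional time series. \emph{J. Econometrics} 179, 66--82.

Kabluchko, Z. and Tarasov, A. (2026). Absorption probabilities for random convex hulls: distribution-freeness via the wall-crossing method. arXiv:2608.16752.

Kabluchko, Z., Vysotsky, V. and Zaporozhets, D. (2016). A multidimensional analogue of the arcsine law for the number of positive terms in a random walk. arXiv:1610.02861.

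L\'opez-Pintado, S. and Romo, J. (2009). On the concept of depth for functional data. \emph{J. Amer. Statist. Assoc.} 104, 718--734.

L\'opez-Pintado, S. and Romo, J. (2011). A half-region depth for functional data. \emph{Comput. Statist. Data Anal.} 55, 1679--1695.

Lothaire, M. (1983). \emph{Combinatorics on Words}. Addison-Wesley.

Majumdar, S. N. and Ziff, R. M. (2008). Universal record statistics of random walks and L\'evy flights. \emph{Phys. Rev. Lett.} 101, 050601.

Mart\'inez-Hern\'andez, I. and Genton, M. G. (2019). Functional time series analysis based on records. arXiv:1909.06083.

Narisetty, N. N. and Nair, V. N. (2016). Extremal depth for functional data and applications. \emph{J. Amer. Statist. Assoc.} 111, 1705--1714.

Nielsen, M. \O., Seo, W.-K. and Seong, D. (2023). Inference on the dimension of the nonstationary subspace in functional time series. \emph{Econometric Theory} 39, 443--480.

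Petrov, V. V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press.

R\'enyi, A. (1962). Th\'eorie des \'el\'ements saillants d'une suite d'observations. \emph{Ann. Fac. Sci. Univ. Clermont-Ferrand} 8, 7--13.

Sch\"utzenberger, M.-P. (1965). On a factorisation of free monoids. \emph{Proc. Amer. Math. Soc.} 16, 21--24.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. \emph{Math. Scand.} 2, 195--223.

\endgroup
\end{document}
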